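\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cR}{\mathcal{R}_N}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sign}{\operatorname{sign}}
\allowdisplaybreaks

\title{Penalized LAD Estimation in Partial Linear Models with DNNs:
Exact Rates for Separable Penalties and the Cost of Relaxing Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Deep Neural Networks (DNNs) are usually analyzed under an $\ell_0$
restriction and trained with a continuous substitute for it. This paper
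determines how much accuracy the substitution costs, for Least Absolute
Deviation (LAD) regression in the partial linear model. We allow any
nondecreasing separable penalty that dominates the squared weight, and
overparameterized networks of polynomial width and slowly growing depth $L$.
First, we compute an exponent $\rho$ from the behavior of the penalty near zero
and prove that no tuning, even by an oracle, has a better worst-case exponent
over a compositional H\"older class. Second, a tuning that does not depend on
the smoothness attains $\rho$ on every H\"older class and on a wide range of
compositions. Consider, for example, the usual relaxations with scale $\sigma$
(exponential, clipped $\ell_1$, SCAD, MCP), width $N$, and minimax rate
$N^{-\zeta}$ with $\zeta\ge1/4$. The exact rate, up to $N^{o(1)}$, is then
obtained by replacing the sample size $N$ with
$\min\{\sigma^{-4/L},\max(\sigma^{-2/L},\sqrt N),N\}$. Thus the minimax exponent
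survives if and only if $\sigma\le N^{-(1/2-o(1))L}$. Third, the loss of accuracy
extends to the linear coefficient. Finally, a convex constraint with a
linear-time projection recovers nearly the minimax exponent with a polynomially
small $\sigma$.
\end{abstract}

\section{Introduction}

A Partial Linear Model (PLM) combines an interpretable linear effect with a
flexible adjustment for other covariates:
\begin{equation}\label{plm}
Y=\beta_0^\top X+g_0(Z)+\varepsilon,\qquad X\in\mathbb R^d,\quad Z\in\mathbb R^l,
\end{equation}
where $\varepsilon$ has conditional median zero. Given $N$ independent
observations, we represent $g_0$ by a ReLU network $g_\bW$ and minimize
\begin{equation}\label{obj}
\frac1N\sum_{i=1}^N\bigl|Y_i-\beta^\top X_i-g_\bW(Z_i)\bigr|+\lambda\Phi(\bW),
\qquad \Phi(\bW)=\sum_{w\in\bW}f(|w|).
\end{equation}
The last sum runs over all weights and biases. Our question is how the best
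achievable rate of convergence depends on the penalty $f$.

The benchmark is due to Schmidt-Hieber (2020) \cite{SH}. Networks with a
prescribed number of nonzero weights attain the minimax rate $N^{-\zeta}$ over
compositional H\"older classes, up to logarithms. Zhong and Wang (2024) \cite{ZW}
use such networks for quantile regression in \eqref{plm}. Feng \textit{et al.}
(2025) \cite{FLLZ}, the starting point of this paper, study the penalized LAD
estimator and its computation. They replace the $\ell_0$ count by a concave
function such as $1-e^{-|w|/\sigma}$, which makes the proximal step cheap. They
prove convergence of the relaxed problem as $\sigma\downarrow0$ with the sample
fixed, and they describe the choice between the two formulations as a trade-off
between accuracy and tractability. They do not give a rate for the relaxed
estimator.

The closest statistical result is that of Ohn and Kim (2022) \cite{OK}. For least
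squares and $L\asymp\log N$, the clipped $\ell_1$ penalty is adaptively minimax,
up to logarithms, when $\log(1/\sigma)\ge A\log^2N$ with $A$ sufficiently large.
Fan and Gu (2024) \cite{FG} use a larger clipping threshold for variable
selection in networks of bounded depth. Nakhleh and Nowak (2025) \cite{NN} show
that $\ell_p$ penalties with small $p$ select the sparsest shallow interpolant.
In the other direction, Jacot (2023) \cite{J} and Timor \textit{et al.} (2023)
\cite{TVS} exploit the fact that a very deep network can fit a finite sample
with a small weight norm per layer.

These works leave the following questions open.
\begin{itemize}
\item Is a superpolynomially small $\sigma$ necessary, and where is the threshold?
\item What is the rate on the other side of the threshold, if $\lambda$ is
retuned to compensate?
\item Which property of a general penalty decides the answer?
\end{itemize}
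Our contributions are as follows.
\begin{itemize}
\item We determine the capacity of the sublevel sets of $\Phi$
(Theorem~\ref{cap}). Storing $N^y$ arbitrary numbers in a network costs
$N^{\pi(y)+o(1)}$, for an explicit function $\pi$. A cheapest method is to put
the numbers in three layers, shrink those layers until the penalty barely sees
them, and use the remaining layers to amplify the output. A pruning argument
shows that no other use of the network is cheaper.

\item Let $a$ be the smoothness-to-dimension ratio of the class, and let $\rho$
solve $2\rho+\pi(\rho/a)=\pi(1)$. No choice of $\lambda$ has an exponent above
$\rho$ (Theorem~\ref{lower}). The exponent $\rho$ is attained under a condition
that includes all H\"older classes (Theorem~\ref{upper}). When $\rho<\zeta$ and
the tuning is deterministic, $\hat\beta$ alone obeys the same lower bound
(Theorem~\ref{slope}).

\item For the relaxations of \cite{FLLZ,OK}, write $\sigma=N^{-\kappa L/2}$. At
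width $N$, and for $\zeta\ge1/4$, which covers the smoothness assumed for
inference in \cite{FLLZ}, the exact exponent is
\begin{equation}\label{curve}
\begin{array}{c|cccc}
\kappa&[0,\frac14]&[\frac14,\frac12]&[\frac12,1]&[1,\infty]\\[2pt]\hline
\text{exponent}&2\kappa\zeta&\zeta/2&\kappa\zeta&\zeta
\end{array}
\end{equation}
For rougher functions, a tighter relaxation can be strictly worse. We also
characterize the penalties that are minimax on all classes
(Corollaries~\ref{relax} and \ref{char}).

\item Every polynomial rate requires a penalty with superpolynomial slope.
Bounding the row sums of the weight matrices removes this requirement
(Theorem~\ref{repair}).
\end{itemize}

\section{Preliminaries}

\textbf{Notation:} Write $V=(X,Z)$, $\mu_0(V)=\beta_0^\top X+g_0(Z)$ and
$u_+=\max(u,0)$. The $L^2(P)$ norm is $\|\cdot\|$, and $\|\cdot\|_N$,
$\langle\cdot,\cdot\rangle_N$ are the empirical norm and inner product. Put
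\[
\cR(\mu)=\frac1N\sum_{i=1}^N|Y_i-\mu(V_i)|,\qquad
\cE(\mu)=\E\bigl[|Y-\mu(V)|-|\varepsilon|\bigr].
\]
Positive constants $c,C$ and all $o(1)$ terms are uniform over the distributions
considered. Inequalities are asserted for all sufficiently large $N$.

\begin{definition}[Composition class, \cite{SH}]
A function is $(\gamma,B)$-H\"older if its derivatives of order less than
$\gamma$ are bounded by $B$, and those of the highest such order $j$ are
$(\gamma-j)$-H\"older with constant $B$. The class $\cH$ consists of the functions
$h_J\circ\dots\circ h_1$ on $[0,1]^l$ of the following form. The stage $h_k$ maps
a cube in $[-B,B]^{d_{k-1}}$ into the domain of the next stage, with $d_0=l$ and
$d_J=1$. Each component of $h_k$ is a $(\gamma_k,B)$-H\"older function of
$\bar d_k$ coordinates. Set
\[
\bar\gamma_k=\gamma_k\prod_{i>k}(\gamma_i\wedge1),\qquad
a_k=\bar\gamma_k/\bar d_k,\qquad a=\min_ka_k,\qquad \zeta=\frac a{2a+1}.
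\]
\end{definition}

\textbf{Notations of DNNs.} A network $\bW=(W_1,\dots,W_L)$ computes
$W_L\phi(W_{L-1}\cdots\phi(W_1\tilde z))$, where $\tilde z=(z,1)$ and
$\phi(u)=(u_+,1)$. Biases are thus entries of the matrices. We write $g_\bW$ for
this output truncated to $[-1,1]$; the truncation takes the place of the sup-norm
bound in \cite{SH,FLLZ}. The set $\cW$ consists of the networks with $q$ units in
each hidden layer and all entries in $[-1,1]$. Throughout,
\[
L\to\infty,\qquad L=N^{o(1)},\qquad q=N^{\omega+o(1)},\qquad \tfrac12<\omega<\infty .
\]
This includes the architecture $L\asymp\log N$, $q\asymp N$ allowed in
\cite{FLLZ,OK}.

\begin{definition}[Penalty and profile]
A penalty is a nondecreasing function $f=f_N:[0,1]\to[0,1]$ with $f(0)=0$,
$f(1)=1$ and $f(w)\ge w^2$. For $v\in\mathbb R$ let
\[
w_N(v)=\sup\{w\in[0,1]:f(w)\le N^{-v}\},\qquad
\kappa(v)=\lim_{N\to\infty}\frac{2\log(1/w_N(v))}{L\log N}\in[0,\infty].
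\]
We call $\kappa(\cdot)$ the profile and assume that these limits exist.
\end{definition}

The profile is nondecreasing and vanishes for $v\le0$. By Helly's selection
theorem it always exists along a subsequence. The condition $f(w)\ge w^2$ holds
for every normalized penalty that is concave in $w$ or in $w^2$, including
$\ell_0$.

\begin{definition}[Price and exponent]
A number $s\ge0$ is admissible for $y\in[0,1]$ if there are
$y',y''\in[0,\omega)$ with $y'+y''=y$ and
\begin{equation}\label{adm}
\kappa(y'-s)+\kappa(y-s)+\kappa(y''-s)\le s .
\end{equation}
The price $\pi(y)$ is the infimum of the admissible $s$. Put $\tau=\pi(1)$, and let
$\rho$ solve
\begin{equation}\label{rho}
2\rho+\pi(\rho/a)=\tau .
\end{equation}
\end{definition}

Every $s>\pi(y)$ is admissible, and so is $s=y$. Decreasing $y',y''$ shows that
$\pi$ is nondecreasing. If $s$ is admissible for $y$ and $y+\epsilon\le1$, then
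$s+\epsilon$ is admissible for $y+\epsilon$, because $2\omega>1$ leaves room to
increase $y'+y''$ by $\epsilon$. Hence $\pi$ is $1$-Lipschitz and
$0\le\pi(y)\le y$. The map $r\mapsto2r+\pi(r/a)$ is continuous and strictly
increasing on $[0,a]$. Since $\zeta/a=1-2\zeta$, equation \eqref{rho} has a unique
solution, and
\[
\zeta\tau\le\rho\le\min(\zeta,\tau/2).
\]

\section{Statistical Perspective}

Let $\hat\Theta(\lambda)$ be the set of $(\hat\beta,\hat\bW)\in[-1,1]^d\times\cW$
that minimize \eqref{obj} to within $1/N$. Write $\hat g=g_{\hat\bW}$ and
$\hat\mu(V)=\hat\beta^\top X+\hat g(Z)$.

\begin{assumption}
Fix $c_0\in(0,1/3]$. The model $\cP$ consists of all laws \eqref{plm} that satisfy
(A1)--(A3). Condition (A4) is used only for lower bounds.
\begin{enumerate}[({A}1)]
\item $\|\beta_0\|_\infty\le1$, $g_0\in\cH$ and $\|g_0\|_\infty\le1$.
\item $X\in[-1,1]^d$, $Z\in[0,1]^l$ and $\E\operatorname{Cov}(X\mid Z)\succeq c_0I$.
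\item Given $V$, the error has median zero and a density that is at most $1/c_0$
everywhere and at least $c_0$ on $[-c_0,c_0]$.
\item $\bar d_k\le\min(d_0,\dots,d_{k-1})$ for all $k$, and $B$ is sufficiently large.
\end{enumerate}
\end{assumption}

Condition (A4) is the one under which \cite[Theorem 3]{SH} shows that $N^{-\zeta}$
is a minimax lower bound. We first record standard concentration bounds.

\begin{lemma}\label{conc}
For $\mu=\beta^\top x+g(z)$ with $\|\beta\|_\infty\le1$ and $\|g\|_\infty\le1$,
\[
\cE(\mu)^{1/2}\asymp\|\mu-\mu_0\|\asymp\|\beta-\beta_0\|_\infty+\|g-g_0\| .
\]
Let $g$ range over a class that has a $1/N$-net of size $e^H$ in the sup-norm on
the support of $Z$. Put $\Delta=(H+\log N)/N$ and
$\xi_i=\sign Y_i-\E[\sign Y_i\mid V_i]$. With probability at least $1-C/N$, all such
$\mu$ satisfy
\begin{align}
|\cR(\mu)-\cR(\mu_0)-\cE(\mu)|&\le C\|\mu-\mu_0\|\sqrt\Delta+C\Delta,\label{bern}\\
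\Bigl|\frac1N\sum_i\xi_i\mu(V_i)\Bigr|&\le C(\|\mu\|_N+N^{-1})\sqrt\Delta+C/N.\label{hoef}
\end{align}
\end{lemma}

\begin{proof}
We have $\cE(\mu)=\E\int_0^{(\mu-\mu_0)(V)}\{2P(\varepsilon\le u\mid V)-1\}\,du$.
The first equivalence follows from (A3) and the boundedness of $\mu-\mu_0$. The
second follows from $\|\mu-\mu_0\|^2\ge c_0\|\beta-\beta_0\|_2^2$ and the triangle
inequality.

Take the product of the net, truncated to $[-1,1]$, with a $1/N$-grid for $\beta$.
Loss differences are bounded by $|\mu-\mu_0|$, so Bernstein's inequality and a
union bound give \eqref{bern} on this finite set. Hoeffding's inequality, given the
covariates, gives \eqref{hoef} there. Moving to an arbitrary $\mu$ changes each
left side and each norm by $O(1/N)$.
\end{proof}

\subsection{Capacity of a penalty}

The first construction is a rectangular version of the interpolation scheme of
Shen \textit{et al.} (2019) \cite{SYZ}. We include the proof because we need to
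control the weights. We call the resulting network a \emph{table}.

\begin{lemma}\label{table}
Let $t_1<\dots<t_m$ be points of $[0,1]$ with gaps at least $N^{-3}$. Let
$|v_i|\le A$ for a constant $A$, and let $n_1n_2\ge m$. Some three-layer network with
hidden widths at most $2n_1$ and $2n_2$, and entries of size $O(N^6)$, maps each $t_i$
to $v_i$. Its layers have $O(n_1)$, $O(n_1n_2)$ and $O(n_2)$ entries.
\end{lemma}

\begin{proof}
Split the points into at most $n_1$ blocks of at most $n_2$ consecutive points. Let
$I$ be the convex hull of a block $t_{I,1}<t_{I,2}<\cdots$. On $I$, the piecewise
affine interpolant of the values $v_i+A$ is
\[
\alpha_{I,0}+\sum_{j=1}^{n_2-1}\alpha_{I,j}(t-t_{I,j})_+,\qquad
\alpha_{I,0}\ge0,\quad|\alpha_{I,j}|\le4AN^3,
\]
with missing terms set to zero. Define $\ell_0=\alpha_{I,0}$ and
$\ell_j^\pm=(\pm\alpha_{I,j})_+(t-t_{I,j})$ on each $I$, and extend these functions
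affinely across the gaps between blocks.

Their slopes are $O(N^6)$ and their knots are endpoints of blocks. So on $[t_1,t_m]$
each is a constant plus a linear combination of the at most $2n_1$ units $(t-b)_+$,
where $b$ is an endpoint. The required output is
$(\ell_0)_++\sum_j\{(\ell_j^+)_+-(\ell_j^-)_+\}-A$.
\end{proof}

The next lemma uses positive homogeneity to move scale between layers, as in
\cite{J,TVS}.

\begin{lemma}\label{scale}
Consider a network with a fixed number $L_0$ of layers, widths at most $q$, entries
bounded by $N^C$, and $O(N^{y_k})$ nonzero entries in layer $k$. If
$\sum_k\kappa(y_k-s)\le s<2\omega$, then some $\bW\in\cW$ computes the same function
and has $\Phi(\bW)\le N^{s+o(1)}$.
\end{lemma}

\begin{proof}
Put $\theta_k=N^{-C}w_N(y_k-s)/2$ and $\theta=\prod_k\theta_k$. Multiply the weights of
layer $k$ by $\theta_k$ and its biases by $\theta_1\cdots\theta_k$. Each entry of
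that layer now lies in $[-1,1]$ and costs at most $N^{s-y_k}$, so the total cost is
$O(N^s)$. The output $u$ becomes $\theta u$. By the hypothesis and $L\to\infty$,
$\theta^{-1}\le N^{(s+o(1))L/2}$.

Replace the output by the two hidden units $(\theta u)_+$ and $(-\theta u)_+$. Follow
each by a chain of hidden layers of width
\[
n=\lceil\theta^{-1/(L-L_0-1)}\rceil\le N^{s/2+o(1)}\le q/2,
\]
with all weights inside a chain equal to one and zero biases. Give the two chains
output weights $\pm\theta^{-1}n^{-(L-L_0-1)}\in[-1,1]$. The result is $u$, and the
chains cost at most $2Ln^2\le N^{s+o(1)}$. All unused entries are zero.
\end{proof}

Let $\cG(t)=\{g_\bW:\bW\in\cW,\ \Phi(\bW)\le t\}$. Let $H(t)$ be the logarithm of its
covering number at radius $1/N$ in the sup-norm on $[0,1]^l$.

\begin{theorem}\label{cap}
Fix $y\in[0,1]$ and $s\in\mathbb R$.
\begin{enumerate}[(i)]
\item If $s>\pi(y)$, then $\cG(N^s)$ interpolates arbitrary values in $[-1,1]$ at any
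$m\le N^y$ points whose first coordinates are $N^{-3}$-separated.
\item If $s<\pi(y)$, then $H(N^s)\le N^{y+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose an admissible $s'<\min(s,2\omega)$ and its $y',y''$. Apply
Lemma~\ref{table} with $n_1=\lceil N^{y'}\rceil$ and $n_2=\lceil N^{y''}\rceil$, and then
Lemma~\ref{scale} with $s'$.

For (ii), let $\Phi(\bW)\le t=N^s$. Since $f(w)\ge w^2$, each $\|W_k\|_F^2\le t$. If
$s<0$, then $g_\bW$ has Lipschitz constant at most $N^{sL/2}$. It is therefore within
$1/(2N)$ of a constant, and $H(t)=O(\log N)$. So assume $0\le s<s'<\pi(y)$, and put
$Q=q+l+1$ and $G=\sqrt{l+1}\,(1+t)^{L/2}$.

\emph{Step 1: pruning.} Each entry $w$ joins a source to a target. Let $I(w)$ be the
largest magnitude of an entry feeding its source, including the bias. Let $O(w)$ be
the largest magnitude of an entry leaving its target. Set $I(w)=1$ if the source is
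an input or the constant, and $O(w)=1$ if the target is the output. Delete every entry
with
\[
I(w)\,|w|\,O(w)<N^{-s'L/2}.
\]
A similar score is used as a pruning heuristic by Park \textit{et al.} (2020)
\cite{PLMS}.

The activation vector after layer $k$, including its constant, has Euclidean norm at
most $\sqrt{l+1}\,(1+t)^{k/2}$. Each later layer magnifies a perturbation by at most
$\sqrt t$. For hidden units, the row feeding the source of $w$ has norm at most
$\sqrt Q\,I(w)$, and the column leaving its target has norm at most $\sqrt Q\,O(w)$.
Hence deleting $w$ changes the output by at most $QG\,I(w)|w|O(w)$.

These bounds remain valid after other entries have been deleted. There are at most
$LQ^2$ entries, so the total change is at most
\[
LQ^3\sqrt{l+1}\,(2N^{s-s'})^{L/2}\le1/(2N).
\]

\emph{Step 2: counting.} Fix $\bar y>y$. We claim that, for large $N$, no layer of any
such $\bW$ retains more than $N^{\bar y}(2+\bar y\log N)$ entries.

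Within a layer, rank the sources by decreasing $I$, the targets by decreasing $O$, and
the entries by decreasing magnitude. The sum of $f(I)$ over sources is at most $t+l+1$.
The same bound holds for $f(O)$ over targets and for $f(|w|)$ over entries. Thus, in each
of the three lists, the item of rank $i$ has $f$-value at most $(t+l+1)/i$.

At most $N^{\bar y}(1+\bar y\log N)$ pairs of positive integers have product at most
$N^{\bar y}$. Suppose the claim fails along a subsequence. Then some retained entry $w$
has rank above $N^{\bar y}$, and its source and target have ranks $i,j\le Q$ with
$ij>N^{\bar y}$. Along a further subsequence, $(\log_Ni,\log_Nj)$ converges to a point of
$[0,\omega]^2$ with coordinate sum at least $\bar y$. Shrinking this point proportionally
gives $y',y''\in[0,\omega)$ with $y'+y''=y$, $i\ge N^{y'-o(1)}$ and $j\ge N^{y''-o(1)}$.

Since $s'>s$, the rank bounds give $f(I(w))\le N^{s'-y'}$, $f(|w|)\le N^{s'-y}$ and
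$f(O(w))\le N^{s'-y''}$. As $w$ was retained,
\[
N^{-s'L/2}\le I(w)|w|O(w)\le w_N(y'-s')\,w_N(y-s')\,w_N(y''-s').
\]
Taking logarithms and passing to the limit gives \eqref{adm} for $s'$. This contradicts
$s'<\pi(y)$.

\emph{Step 3: rounding.} At most $S=N^{\bar y+o(1)}$ entries remain. Round each toward
zero to a multiple of $1/(2NGS)$. This changes the output by at most $1/(2N)$. There are
at most $\{LQ^2(4NGS+1)\}^S$ resulting networks, so
$H(t)\le CSL\log N=N^{\bar y+o(1)}$. Finally let $\bar y\downarrow y$.
\end{proof}

We use two consequences of part (ii). First, for each $\eta\in(0,1)$,
\begin{equation}\label{lin}
H(t)+\log N\le N^\eta(1+N^{1-\tau}t)\qquad\text{for all }0<t\le N^{\tau-\eta}.
\end{equation}
Indeed, for $s\in[\tau-1,\tau-\eta]$ and $y=1-\tau+s+\eta/3$, the Lipschitz property gives
$\pi(y)\ge s+\eta/3$. Apply (ii) on a finite grid of such $s$ with mesh at most $\eta/3$,
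and use the monotonicity of $H$. Now apply Lemma~\ref{conc} to $O(\log N)$ dyadic values
of $t$. With probability $1-o(1)$, both \eqref{bern} and \eqref{hoef} hold for all
$(\beta,\bW)$ with
\begin{equation}\label{peel}
\Phi(\bW)\le N^{\tau-\eta},\qquad\text{taking}\quad
\Delta=CN^\eta\{N^{-1}+N^{-\tau}\Phi(\bW)\}.
\end{equation}

Second, let $\rho<r<a$. Then $\tau-2r<\pi(r/a)$. By continuity of $\pi$, all sufficiently
small $\eta>0$ satisfy
\begin{equation}\label{small}
H(N^{\tau-2r+4\eta})+\log N=o(N^{r/a}).
\end{equation}

\subsection{Rates of convergence}

Stage $k$ of a composition needs about $N^{r/a_k}$ coefficients for accuracy $N^{-r}$. The
following condition says that at most one stage exceeds the penalty budget:
\begin{equation}\label{one}
\rho/a_k>\tau-2\rho\quad\text{for at most one }k .
\end{equation}
It holds for every H\"older class ($J=1$). It also holds for every composition class with
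$\rho=\zeta\tau$.

\begin{lemma}\label{approx}
Suppose $\tau>0$. Let $r=\rho$ if \eqref{one} holds, and $r=\zeta\tau$ otherwise. For every
$\eta>0$ and $P\in\cP$, some $\bW^*\in\cW$ satisfies
$\|g_{\bW^*}-g_0\|\le CN^{-r}$ and $\Phi(\bW^*)\le N^{\tau-2r+\eta}$.
\end{lemma}

\begin{proof}
We store Taylor coefficients in tables, following the strategy of Lu \textit{et al.} (2021)
\cite{LSYZ}. Fix a small $\epsilon>0$ and put $D=\lceil N^\epsilon\rceil$. We build a network
of bounded depth, stage by stage. Each intermediate scalar $v$ is held in the two units
$v_+$ and $(-v)_+$. Let $h$ be a component of stage $k$, and let $U$ be the random vector of
its $\bar d_k$ arguments, as computed by the stages already built.

\emph{Digits.} For each coordinate put $u=(U_{(i)}+B)/(4B)+\vartheta\in[0,1)$, where
$\vartheta\in[0,1/2)$. The sum
\[
\sum_{j=1}^{D-1}\bigl\{(N(Du-j)+1)_+-(N(Du-j))_+\bigr\}
\]
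equals the integer part of $Du$ unless its fractional part exceeds $1-1/N$. Subtracting the
sum from $Du$ and repeating extracts any fixed number of base-$D$ digits. For uniformly
distributed $\vartheta$, each step has failure probability at most $2/N$. Hence some fixed
$\vartheta$ gives total failure probability $O(1/N)$.

\emph{Tables.} Let $K$ be the least power of $D$ with $K\ge N^{r/\bar\gamma_k}$. The leading
digits locate $U$ in one of $K^{\bar d_k}\le N^{y_k}$ cubes, where
$y_k=r/a_k+2\bar d_k\epsilon<1$. A linear combination of these digits labels the cubes by
multiples of $K^{-\bar d_k}$ in $[0,1]$. On the part of each cube inside its domain, $h$ is
within $O(K^{-\gamma_k})$ of a Taylor polynomial with bounded degree and coefficients. Store
each coefficient in a table. The boundedly many tables of stage $k$ occupy the same three
layers.

\emph{Products.} If $|v|\le A$ and $b\in\{0,\dots,D-1\}$ is a digit, then
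\[
bv=\sum_{j=1}^{D-1}\bigl\{(v-A(j-b)_+)_+-(-v-A(j-b)_+)_+\bigr\}.
\]
So boundedly many layers of width $O(D)$ evaluate the polynomial exactly at the point given
by the extracted digits. With a sufficiently large fixed number of digits, the result is
within $O(K^{-\gamma_k})$ of $h(U)$. Two further units truncate it to the domain of the next
stage.

Each later stage $i$ is H\"older with exponent $\gamma_i\wedge1$. The error made in stage $k$
therefore contributes $O(K^{-\bar\gamma_k})=O(N^{-r})$ to the output. After the final
truncation, the failure events add $O(1/N)$ to the squared error.

\emph{Cost.} Put $s=\tau-2r+(2\max_k\bar d_k+1)\epsilon$. Layers outside the tables have
$O(D^2)=O(N^s)$ entries. If $r/a_k\le\tau-2r$, use $n_1=n_2=\lceil N^{y_k/2}\rceil$ in stage
$k$, so that its layers also have $O(N^s)$ entries. All these layers contribute zero to the
sum in Lemma~\ref{scale}.

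When $r=\zeta\tau$, this covers every stage. Under \eqref{one} at most one stage remains, and
it has $\pi(y_k)<s$ by \eqref{rho}. Shape its tables using the $y',y''$ from \eqref{adm}.
Lemma~\ref{scale} gives $\Phi(\bW^*)\le N^{s+o(1)}$, which suffices for small $\epsilon$.
\end{proof}

\begin{theorem}\label{upper}
Let $r=\rho$ if \eqref{one} holds, and $r=\zeta\tau$ otherwise. Fix $\eta\in(0,1)$ and take
$\lambda=N^{-\tau+\eta}$. With probability tending to one, uniformly over $\cP$, every element
of $\hat\Theta(\lambda)$ satisfies
\[
\|\hat\beta-\beta_0\|_\infty+\|\hat g-g_0\|\le N^{-r+\eta}.
\]
\end{theorem}

\begin{proof}
The case $\tau=0$ is trivial. Otherwise, comparison with $(\hat\beta,0)$ gives
$\lambda\Phi(\hat\bW)\le2$, so $\Phi(\hat\bW)\le N^{\tau-\eta/2}$. Use \eqref{bern} and
\eqref{peel} with $\eta/2$, and absorb the term $C\|\hat\mu-\mu_0\|\sqrt\Delta$ into
$\cE(\hat\mu)/2+C\Delta$. This gives
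\[
\tfrac12\cE(\hat\mu)\le\cR(\hat\mu)-\cR(\mu_0)+\lambda\Phi(\hat\bW)+CN^{-1+\eta/2}.
\]
Take $\bW^*$ from Lemma~\ref{approx} with $\eta/2$, and put
$\mu^*=\beta_0^\top x+g_{\bW^*}$. On the right we may replace $(\hat\mu,\hat\bW)$ by
$(\mu^*,\bW^*)$, at a cost of $1/N$. Lemma~\ref{conc} for the single function $g_{\bW^*}$
gives $\cR(\mu^*)-\cR(\mu_0)\le CN^{-2r}$. Also
$\lambda\Phi(\bW^*)\le N^{-2r+3\eta/2}$. Hence $\cE(\hat\mu)\le CN^{-2r+3\eta/2}$, and
Lemma~\ref{conc} completes the proof.
\end{proof}

The tuning in Theorem~\ref{upper} does not depend on $\cH$. The next theorem bounds the
whole regularization path at once, so it covers cross-validation and oracle tuning.

\begin{theorem}\label{lower}
Assume (A4). For every $r>\rho$ there are $P_N\in\cP$, with standard normal errors, such that
\[
P_N\Bigl(\inf_{\lambda\ge0}\ \inf_{\hat\Theta(\lambda)}\|\hat\mu-\mu_0\|\ge N^{-r}\Bigr)\to1 .
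\]
If $\|\cdot\|$ is replaced by $\|\cdot\|_N$, then $Z$ may be taken uniform on $[0,1]^l$.
\end{theorem}

\begin{proof}
We may decrease $r$ toward $\rho$. So assume $r<\min(a,1/2)$, and ignore constant and
logarithmic factors in the conclusion. Fix $\eta<r/2$ small enough for \eqref{small}.

\emph{The distributions.} We use the bumps from the proof of \cite[Theorem 3]{SH}. Choose $k$
with $a_k=a$, and set
\[
K=\lfloor N^{r/\bar\gamma_k}\rfloor,\qquad m=K^{\bar d_k}\asymp N^{r/a},\qquad
\delta=K^{-\bar\gamma_k}\asymp N^{-r}.
\]
The stages before $k$ pass on the first $\bar d_k$ coordinates. Stage $k$ places a rescaled
copy of a fixed smooth bump in each of the $m$ cubes of side $1/K$. The bump in cube $j$ has
height $K^{-\gamma_k}$ and sign $e_j$, and is flat on the middle third of the cube. Each later
stage $i$ applies $u\mapsto\sign(u)|u|^{\gamma_i\wedge1}$. By (A4), the composition
$g_e=\sum_je_j\varphi_j$ belongs to $\cH$. The $\varphi_j$ have disjoint supports, take values in
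$[0,\delta]$, and equal $\delta$ on a fixed fraction of their cubes.

Take $\beta_0=0$ and $g_0=g_e$. Let $X$ be uniform on $\{\pm1\}^d$ and $\varepsilon$ be standard
normal, with $X,Z,\varepsilon$ independent. For the empirical norm, let $Z$ be uniform on
$[0,1]^l$. For the population norm, let $Z$ be uniform on $N$ atoms. Discrete designs serve a
similar purpose in Kohler and Krzy\.zak (2021) \cite{KK}.

Draw the signs and the atoms independently and uniformly. It suffices to prove the result on
average over this draw. In both designs, the following hold with probability tending to one,
by standard occupancy and Chernoff bounds.
\begin{itemize}
\item Distinct values of the $Z_i$ have $N^{-3}$-separated first coordinates.
\item At least $N/4$ values occur exactly once, and none occurs more than $\log N$ times.
\item $\|\varphi_j\|_N^2\asymp\delta^2/m$ for every $j$. This uses $N/m\ge N^c$.
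\end{itemize}
In the discrete design, the second property gives $\|u\|_N^2\le2^d(\log N)\|u\|^2$ for every
function $u$. So it is enough to prove $\|\hat\mu-g_e\|_N\ge c\delta$.

Consider any $\lambda\ge0$ and any element of $\hat\Theta(\lambda)$ with
$\|\hat\mu-g_e\|_N\le\delta$. Then $\|\hat\mu\|_N\le2\delta$. None of the events used below
depends on this choice.

\emph{Step 1: $\lambda$ cannot be small.} By Theorem~\ref{cap}(i), some
$g\in\cG(N^{\tau+\eta/2})$ equals the truncated response at each $Z_i$ that occurs once, and
vanishes at the others. Each observation of the first kind gains $\min(|Y_i|,1)$. By
Chebyshev's inequality, $\cR(g)\le\cR(0)-c$ with probability tending to one. On the other
hand, $\cR(\hat\mu)\ge\cR(0)-2\delta$. Near-optimality forces
$\lambda N^{\tau+\eta/2}\ge c-2\delta-1/N$, so $\lambda\ge N^{-\tau-\eta}$.

\emph{Step 2: the fitted network is cheap.} Compare with $(0,0)$ and use
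$|y-u|\ge|y|-u\sign y$. This gives
\begin{equation}\label{zero}
\lambda\Phi(\hat\bW)\le\frac1N\sum_i\sign(Y_i)\hat\mu(V_i)+\frac1N .
\end{equation}
The right side is at most $3\delta$. Hence $\Phi(\hat\bW)\le N^{\tau-\eta}$, and \eqref{peel}
applies. Write $b=N^{-\tau}\Phi(\hat\bW)$. Since $|\E[\sign Y_i\mid V_i]|\le\delta$,
inequalities \eqref{zero} and \eqref{hoef} give
\[
N^{-\eta}b\le C\delta^2+C\delta N^{\eta/2}\bigl(N^{-1/2}+\sqrt b\bigr).
\]
Therefore $b\le C\delta^2N^{3\eta}$, and $\hat g\in\cG(N^{\tau-2r+4\eta})$.

\emph{Step 3: a cheap network misses the signal.} Condition on the covariates, which are
independent of the signs. For fixed $\mu$, the inner product
$\langle\mu,g_e\rangle_N=\sum_je_j\langle\mu,\varphi_j\rangle_N$ is a Rademacher sum. The
supports are disjoint, so
\[
\sum_j\langle\mu,\varphi_j\rangle_N^2\le\|\mu\|_N^2\max_j\|\varphi_j\|_N^2
\le C\delta^2\|\mu\|_N^2/m .
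\]
Apply Hoeffding's inequality on a net, whose log-cardinality is $o(m)$ by \eqref{small}. With
probability tending to one,
\[
|\langle\mu,g_e\rangle_N|\le o(\delta)\|\mu\|_N+C\delta/N
\]
for all $\mu=\beta^\top x+g$ with $\|\beta\|_\infty\le1$ and $g\in\cG(N^{\tau-2r+4\eta})$. It
follows that
\[
\|\hat\mu-g_e\|_N^2\ge\|g_e\|_N^2-2\langle\hat\mu,g_e\rangle_N\ge c\delta^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{slope}
Assume (A4) and $\rho<\zeta$. For every deterministic sequence $\lambda_N\ge0$ and every
$r>\rho$, there are $P_N\in\cP$ with
\[
P_N\Bigl(\inf_{\hat\Theta(\lambda_N)}\|\hat\beta-\beta_0\|_\infty\ge N^{-r}\Bigr)\to1 .
\]
\end{theorem}

\begin{proof}
As before, we may assume $r<\zeta$ and ignore constant factors. Take $m,\delta,\eta,g_e$ from
the preceding proof. Let $\beta_0=0$, let $\varepsilon$ be an independent standard normal
variable, and let $X_{(2)},\dots,X_{(d)}$ be independent uniform signs. For each $N$ we choose
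the rest of the law according to $\lambda_N$.

\emph{Case 1: $\lambda_N<N^{-\tau-\eta}$.} Let $Z$ be uniform, $g_0\equiv1/2$, and $X_{(1)}$ an
independent sign with mean $1/2$. Since $|g_\bW|\le1$, the objective at $(\beta,\bW)$ is at least
\[
S_N(\beta)=\frac1N\sum_i(|Y_i-\beta^\top X_i|-1)_+ .
\]
By Theorem~\ref{cap}(i), with probability tending to one this loss is attained for every
$\beta$ at a penalty of at most $\lambda_NN^{\tau+\eta/2}=o(1)$. The uniform law of large
numbers then gives $S(\hat\beta)\le\min S+o_p(1)$, where $S=\E S_N$. But
\[
\partial_1S(0)=-\tfrac12\{P(\varepsilon>1/2)-P(\varepsilon<-3/2)\}<0 .
\]
So $\min S<S(0)$, and $\hat\beta$ stays a fixed distance from zero.

\emph{Case 2: $\lambda_N\ge N^{-\tau-\eta}$.} Let $Z$ be uniform on $m$ points $z_j$ with
$\varphi_j(z_j)=\delta$. Put $\psi(u)=\E\sign(u-\varepsilon)$. This function is
$1$-Lipschitz, has bounded second derivative, and satisfies $\psi(0)=0<\psi'(0)$. By
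Hoeffding's inequality and \eqref{small}, we can fix signs $e_j$ such that
\begin{equation}\label{orth}
\Bigl|\frac1m\sum_je_j\psi(g(z_j))\Bigr|\le o(1)\|g\|+C/N
\qquad\text{for all }g\in\cG(N^{\tau-2r+4\eta}).
\end{equation}
Take $g_0=g_e$, and let $X_{(1)}$ be a sign with $\E[X_{(1)}\mid Z=z_j]=e_j/2$.

The functions bounded by one on these $m$ points have entropy $O(m\log N)$. This is
$o(N\delta^2)$ because $r<\zeta$. Hence \eqref{bern} gives, for all $(\beta,\bW)$,
\begin{equation}\label{quad}
|\cR(\mu)-\cR(\mu_0)-\cE(\mu)|\le o(\delta)\|\mu-\mu_0\|+o(\delta^2).
\end{equation}
Comparison with $(0,0)$ yields $\cE(\hat\mu)+\lambda_N\Phi(\hat\bW)\le C\delta^2$. Thus
$\|\hat g\|\le C\delta$, and \eqref{orth} applies to $\hat g$.

For $\|\beta\|_\infty\le\delta/4$, put $v=\beta^\top X-g_e(Z)$, so that $|v|\le C\delta$. We have
$\psi(\hat g+v)=\psi(\hat g)+\psi'(0)v+O(|v||\hat g|+v^2)$. Therefore
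\[
\partial_{\beta_1}\cE(\beta^\top x+\hat g)=\E[X_{(1)}\psi(\hat g(Z)+v)]
=\psi'(0)(\beta_1-\delta/2)+o(\delta)\le-c\delta .
\]
Suppose $\|\hat\beta\|_\infty\le\delta/8$. By \eqref{quad}, adding $\delta/8$ to its first
coordinate lowers the objective by at least $c\delta^2>1/N$. This is impossible, so
$\|\hat\beta\|_\infty>\delta/8$.
\end{proof}

\section{Optimization Perspective}

Assume (A4). Let $\rho^*$ be the supremum of the $r$ for which some choice of $\lambda$,
possibly data-dependent, gives $\|\hat\mu-\mu_0\|\le N^{-r}$ with probability tending to one,
uniformly over $\cP$. Theorems~\ref{upper} and \ref{lower} say that
\begin{equation}\label{exact}
\zeta\tau\le\rho^*\le\rho,\qquad\text{and}\qquad\rho^*=\rho\ \text{ under \eqref{one}}.
\end{equation}

\subsection{Continuous Approximation Approach}

Let $F$ be bounded, concave and nondecreasing on $[0,\infty)$, with $F(0)=0$ and
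$0<F'(0+)<\infty$. For $0<\sigma\le1$, consider $f(w)=F(w/\sigma)/F(1/\sigma)$. This family
contains the relaxations of \cite{FLLZ}, the clipped $\ell_1$ penalty of \cite{OK}, SCAD
\cite{FL} and MCP \cite{Z}.

\begin{corollary}\label{relax}
For this family, suppose $2\log(1/\sigma)/(L\log N)\to\kappa\in[0,\infty]$. Then
\[
\pi(y)=\min\{y,\ \max(\kappa,y/2),\ \max(2\kappa,y-\omega),\ 3\kappa\},
\]
and the following statements hold.
\begin{enumerate}[(i)]
\item If $(1-2\zeta)\tau\le\kappa$, then $\rho^*=\zeta\tau$. This applies when $\zeta\ge1/3$, or
when $\kappa\ge1/2$, or when $\zeta\ge1/4$ and $\omega\ge1$. The last case gives \eqref{curve}.
\item If $\zeta\ge1/4$, then for every $\omega>1/2$ we have $\rho^*=\zeta$ if and only if
$\kappa\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $f(w)\asymp\min(w/\sigma,1)$, we have $w_N(v)\asymp\sigma N^{-v}$ and $\kappa(v)=\kappa$ for
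$v>0$. The four expressions in $\pi$ correspond to allowing zero, one, two or three positive
arguments in \eqref{adm}.

For (i), note that $\pi(y)=y$ when $y\le\kappa$, so $\zeta\tau$ solves \eqref{rho}. The three cases
follow from $\tau\le3\kappa$, $\tau\le\kappa$ and $\tau\le2\kappa$, respectively.

For (ii), part (i) gives $\rho^*=\zeta\min(\kappa,1)$ when $\kappa\ge1/2$. If $0<\kappa<1/2$, then
$\rho>0$ and $\pi(\rho/a)>0$, so $2\rho<\tau\le1/2\le2\zeta$. If $\kappa=0$, then $\rho=0$.
\end{proof}

\begin{remark}
At depth $L\asymp\log N$, the order $\log(1/\sigma)\asymp\log^2N$ used in \cite{OK} is therefore
necessary for \eqref{obj}, and part (ii) gives the sharp constant. Moving closer to $\ell_0$ does
not always help. Take a H\"older class with $a=1/4$, and $\omega=1$. Then \eqref{rho} and
\eqref{exact} give $\rho^*=1/8$ at $\kappa=1/4$, but $\rho^*=1/12$ at $\kappa=1/2$.
\end{remark}

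\begin{remark}
For the bridge penalty $f(w)=w^\nu$ with $\nu L\to\alpha\in(0,\infty)$, the profile is
$\kappa(v)=2v_+/\alpha$. By convexity, $y'=y''$ is optimal in \eqref{adm}. Hence
$\pi(y)=\tau y$, and on H\"older classes
\[
\rho^*=\frac{a\tau}{2a+\tau},\qquad
\tau=\max\Bigl\{\frac2{2+\alpha},\frac4{6+\alpha}\Bigr\}.
\]
\end{remark}

\begin{corollary}\label{char}
For an arbitrary penalty, the following statements hold.
\begin{enumerate}[(i)]
\item We have $\rho^*=\zeta$ on every composition class satisfying (A4) if and only if
$f(N^{-bL})=N^{-o(1)}$ for every $b\in(0,1/2)$.
\item If $\rho^*>0$ on some such class, then the Lipschitz constant of $f$ is at least
$N^{(\rho^*/3-o(1))L}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\zeta\tau\le\rho^*\le\tau/2$, and $\zeta$ can be arbitrarily close to $1/2$. So the first
property in (i) is equivalent to $\tau=1$. The second says that $\kappa(v)\ge1$ for all $v>0$. If
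this holds, no $s<1$ is admissible for $y=1$. If it fails, every $s<1$ sufficiently close to one
is admissible, with $y'=y''=1/2$.

For (ii), \eqref{adm} gives $\tau\le3\kappa(1)$, so $\kappa(1)\ge2\rho^*/3$. Immediately to the
right of $w_N(1)$ we have $f>1/N$. The Lipschitz constant is therefore at least
$1/(Nw_N(1))$.
\end{proof}

\subsection{Constrained Approach}

The loss of accuracy comes from the amplifying chains in Lemma~\ref{scale}, which the entrywise
bound on the weights permits. A convex constraint limits them. For a constant $A>0$, let
\[
\cW_A=\{\bW\in\cW:\text{every row of every }W_k\text{ has $\ell_1$ norm at most }R\},
\qquad R=N^{A/L}.
\]

\begin{theorem}\label{repair}
Fix $\cH$ and $\eta\in(0,1)$, and let $A$ be a sufficiently large constant. Minimize \eqref{obj}
over $[-1,1]^d\times\cW_A$ to within $1/N$, using the penalty of Corollary~\ref{relax} with
$\sigma=N^{-A-\omega-2}$ and $\lambda=N^{-1+\eta}$. With probability tending to one, uniformly
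over $\cP$,
\[
\|\hat\beta-\beta_0\|_\infty+\|\hat g-g_0\|\le N^{-\zeta+\eta}.
\]
Without the row constraint, the same penalty has $\rho^*=0$.
\end{theorem}

\begin{proof}
The last claim is the case $\kappa=0$ of Corollary~\ref{relax}. For the first, the proof of
Theorem~\ref{upper} applies once we verify \eqref{lin} and Lemma~\ref{approx} on $\cW_A$, with
$\tau$ replaced by $1$ and $r=\zeta$.

On $\cW_A$, activations in layer $k$ are at most $R^k$, and each layer is $R$-Lipschitz in the
sup-norm. Deleting all entries of magnitude below $\sigma$ therefore changes the output by at
most $L(q+l+1)\sigma R^L\le1/(2N)$. If $\Phi(\bW)\le t\le N$, at most $Ct$ entries remain.
Rounding them toward zero on a polynomially fine grid gives entropy $O((1+t)\log N)$. This
proves \eqref{lin}.

Next take the bounded-depth network in the proof of Lemma~\ref{approx}, with $r=\zeta$ and square
tables. It has $O(N^{1-2\zeta+C\epsilon})$ nonzero entries. Rescale its layers so that all row
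norms are at most one. This multiplies the output by a factor of at least $N^{-A_0}$, where $A_0$
does not depend on $A$.

In the chains of Lemma~\ref{scale}, use width $n=\lceil R\rceil$ and weights $R/n$ between
consecutive chain layers. Use output weights of magnitude at most $R/(2n)$. All row constraints
hold, and the chains realize any gain up to $R^{L-L_0-1}/2=N^{A-o(1)}$. This suffices when
$A>A_0$. The chains cost at most $2Ln^2=N^{o(1)}$.
\end{proof}

\begin{remark}
On $\cW_A$, the objective in Theorem~\ref{repair} has a Lipschitz constant polynomial in $N$. The
projection onto $\cW_A$ acts on each row $u$ by
$u_j\mapsto\sign(u_j)\min\{1,(|u_j|-\theta)_+\}$, with the least $\theta\ge0$ that meets the row
bound. It can be computed in linear time; see Brucker (1984) \cite{B}. A projected subgradient
step thus has the same order of cost as the box projection in \cite{FLLZ}.
\end{remark}

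\begin{remark}
Our results concern approximate global minimizers with a common penalty level for all layers.
They do not assert that an algorithm finds these minimizers, and they do not cover the
layer-specific levels that \cite{FLLZ} also permits. The lower bounds for the population norm and
for $\hat\beta$ use discrete designs, which $\cP$ allows; for a uniform design,
Theorem~\ref{lower} bounds the empirical norm. Finally, when \eqref{one} fails, we locate
$\rho^*$ only within $[\zeta\tau,\rho]$. This gap does not affect \eqref{curve} or
Corollaries~\ref{relax} and \ref{char}.
\end{remark}

\end{document}
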